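\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\cA}{{\cal A}}
\newcommand{\cC}{{\cal C}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\qe}{\mathrm{qe}}
\newcommand{\alt}{\mathrm{alt}}
\newcommand{\cert}{\mathrm{cert}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\wt}{\mathrm{wt}}

\begin{document}

\title{Optimal Lower Bounds for Exact Learning of $d$-Monotone Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower Bounds for Learning $d$-Monotone Functions}
\institute{}
\maketitle

\begin{abstract}
Let $f=F(g_1,\ldots,g_d)$, where $F$ is a Boolean function and $g_1,\ldots,g_d$ are monotone DNF over $n$ variables with $s$ terms in total. Bshouty showed that $f$ can be learned with $O(n^2)\cdot(s/d+1)^d$ membership and equivalence queries. We prove that the exponent $d$ is optimal, assuming that there is a pseudorandom generator with constant locality and polynomial stretch.

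For all constants $d$ and $\epsilon>0$, every polynomial-time learning algorithm asks $\Omega(s^d)$ queries. This holds even when $F$ is the AND function, $n=s^\epsilon$, and the hypotheses are arbitrary circuits. With unbounded time, $O(s^{1+\epsilon})$ queries suffice.

When $d$ is not constant and $2d\le s\le\poly(n)$, we show that the class is learnable in polynomial time if and only if $(s/d+1)^d\le\poly(n)$. We also determine the optimal exponent for every monotone $F$, and show that the exclusive OR of $d$ monotone DNF needs an exponent greater than $\log d$.
\end{abstract}

\section{Introduction}
Consider a function $f:\{0,1\}^n\to\{0,1\}$ of the form
$$f=F(g_1,g_2,\ldots,g_d),$$
where $F:\{0,1\}^d\to\{0,1\}$ and each $g_i$ is a monotone DNF. We call $F$ the \textit{outer function}, and the total number of terms in $g_1,\ldots,g_d$ the \textit{size} of the representation. If $F(0^d)=0$, then $f$ is \textit{$d$-monotone}: starting from the value $0$, it alternates at most $d$ times on every increasing chain. Conversely, every $d$-monotone function has such a representation~\cite{BCOST15}. By Markov's theorem~\cite{Markov58}, alternation determines the number of negations needed to compute a function. These classes therefore lead, step by step, from monotone DNF to all Boolean functions.

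In the model of exact learning from membership and equivalence queries, Angluin~\cite{Angluin88} learned monotone DNF of size $s$ with $O(ns)$ queries. Takimoto et al.~\cite{TSM00} and Guijarro et al.~\cite{GLR01} studied special non-monotone representations. Bshouty~\cite{Bshouty25} handled every outer function. His algorithm asks at most $(s/d+1)^d$ equivalence queries and $n^2(s/d+1)^d$ membership queries, and its running time is polynomial in these bounds.

No counting argument explains the exponent $d$. For constant $d$ there are $2^{O(ns)}$ targets, so the halving algorithm~\cite{Angluin88,Littlestone88} learns them with $O(ns)$ equivalence queries, in exponential time. This leaves open whether an efficient algorithm can achieve a smaller exponent, or even one that is independent of~$d$.

This paper shows that it cannot, under the following standard assumption.

\medskip\noindent
\textbf{Assumption LPRG.} \textit{For some constant $\delta>0$ there is a pseudorandom generator that maps $\lambda$ bits to $\lceil\lambda^{1+\delta}\rceil$ bits, in which every output bit depends on a constant number of input bits.}
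\medskip

Security is required only against circuits of polynomial size; see Section~\ref{secPRG}. Candidates go back to Goldreich~\cite{Goldreich00} and are analyzed, for example, in~\cite{AL18}. The assumption is used in cryptography~\cite{IKOS08,JLS21} and in learning theory~\cite{CLLM22}.

Let $\cC_F(n,s)$ be the class of functions on $n$ variables that have a representation of size at most $s$ with outer function $F$. We write $\cA_d(n,s)$ for this class when $F=y_1\wedge\cdots\wedge y_d$. Our main result is the following.

\begin{theorem}\label{T1}
Assume LPRG. For all constants $d\ge1$ and $\epsilon>0$ there is a constant $\gamma>0$ with the following property. For every polynomial-time algorithm that learns $\cA_d(\lfloor s^\epsilon\rfloor,s)$ from membership and equivalence queries, and for all sufficiently large $s$, the algorithm asks at least $\gamma s^d$ queries in the worst case.

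The same bound holds for the total number of examples and membership queries of a polynomial-time distribution-free PAC algorithm with error $1/4$.
\end{theorem}

The algorithm may be randomized, its hypotheses may be arbitrary circuits, and the degree of its running time may depend arbitrarily on $d$. Hence, for no $\eta>0$ can the number of queries in~\cite{Bshouty25} be reduced to $\poly(n)\cdot s^{d-\eta}$ in polynomial time. Notice that the functions in $\cA_d$ are monotone. Thus the full cost is already incurred by targets that alternate only once.

The next theorem covers non-constant $d$.

\begin{theorem}\label{T2}
Assume LPRG. For every integer $r\ge1$ there is a constant $K$ such that the following holds for every algorithm and all sufficiently large $n$. If $d\ge2$, $2d\le s\le n^r$ and $(s/d+1)^d\ge n^K$, then the algorithm does not learn $\cA_d(n,s)$ from membership and equivalence queries in time $n^r$.
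\end{theorem}

\begin{corollary}\label{C1}
Assume LPRG. Let $d=d(n)$ and $s=s(n)$ satisfy $2d\le s\le\poly(n)$. The functions $F(g_1,\ldots,g_d)$ of size at most $s$ are learnable in time $\poly(n)$ if and only if $(s/d+1)^d\le\poly(n)$. The same is true for the subclass $\cA_d(n,s)$.
\end{corollary}

In particular, neither of the two polynomial-time cases listed in~\cite{Bshouty25} can be extended:
\begin{enumerate}
\item For $s=n$, polynomial-time learning requires $d=O(1)$.
\item For $s=2d$, polynomial-time learning requires $d=O(\log n)$.
\end{enumerate}

We then ask how the exponent depends on the outer function. For a fixed non-constant $F$, the \textit{query exponent} $\qe(F)$ is the infimum of all $q$ such that $\cC_F(n,s)$ is learnable in polynomial time with $\poly(n)\cdot s^q$ queries. Let $\alt(F)$ be the largest number of changes of the value of $F$ along a chain in $\{0,1\}^d$. Let $\mu(F)$ be the largest $k$ such that fixing $d-k$ inputs of $F$ gives the AND of the other $k$ inputs, or its negation. All logarithms are in base $2$.

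\begin{theorem}\label{T3}
Assume LPRG, and let $F:\{0,1\}^d\to\{0,1\}$ be non-constant.
\begin{enumerate}
\item\label{T3a} $\mu(F)\le\qe(F)\le\alt(F)\cdot\mu(F)$. If $F$ is monotone, then $\qe(F)$ is the largest number of variables in a minterm of $F$.
\item\label{T3b} Suppose $F$ is symmetric, and its last change of value is between the weights $t-1$ and $t$. Then $\qe(F)\le t$, and $\qe(F)\ge k$ for every integer $k\ge1$ with $k2^k\le t$.
\item\label{T3c} $\qe(y_1\oplus\cdots\oplus y_d)\ge\lfloor\log d\rfloor+1$.
\end{enumerate}
The upper bounds hold without the assumption.
\end{theorem}

By item~\ref{T3c}, the representation $g_1\oplus\cdots\oplus g_d$ with unrestricted monotone DNF $g_i$ is not learnable in time $h(d)\cdot\poly(n,s)$ for any function $h$.

We now compare these results with earlier lower bounds. Angluin and Kharitonov~\cite{AK95} showed, using signatures, that membership queries do not help in distribution-free PAC learning of DNF. A DNF $g$ on $m$ variables can be encoded as $\bigwedge_i(x_i\vee x_i')\wedge(g'\vee\bigvee_ix_ix_i')$, where $g'$ is $g$ with $x_i'$ in place of $\overline{x_i}$. So hardness of DNF gives hardness of $\cA_d$ for $d=m+1$, but says nothing about constant $d$. Dachman-Soled et al.~\cite{DLMSWW09} proved cryptographic hardness for monotone circuits under the uniform distribution. The lower bounds for monotone classes in~\cite{Bshouty23,CRGS26} use worst-case assumptions, but restrict the hypothesis. Gaps between the sample complexity of efficient and of unrestricted PAC algorithms appear in~\cite{BKST25,DLS13,DGR00}.

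The closest work is that of Daniely and Vardi~\cite{DV21}. From local generators they derived that DNF with $\omega(1)$ terms are hard to learn from random examples. From a stronger assumption about a specific predicate they derived an $n^{\Omega(k)}$ time bound for intersections of $k$ halfspaces. We use their encoding of a local predicate as a monotone DNF with a constant number of terms. Such a DNF is easy to learn with membership queries, so two further steps are needed.

First, we apply a generator along each of the $d$ axes of a $d$-dimensional array. This gives $\Omega(s^d)$ pseudorandom bits indexed by a product set. The step is a variant of the tree construction of Goldreich et al.~\cite{GGM86}, in the spirit of the synthesizers of Naor and Reingold~\cite{NR99}; for other pseudorandom functions built from local generators, see~\cite{AR16}. Second, we place these bits on the minimal elements of an AND of $d$ monotone DNF, in such a way that the value of the target at every other point is independent of the seed. The locality of the generator affects only the constant $\gamma$. This is why an assumption with unspecified constants yields the exact exponent.

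Our lower bounds count the two types of queries together. We leave open whether $\Omega(s^d)$ equivalence queries are needed when any polynomial number of membership queries is allowed. We also leave open the exact value of $\qe(F)$ for general non-monotone $F$.

\section{Definitions and Preliminary Results}
We write $[m]=\{1,\ldots,m\}$. The cube $\{0,1\}^n$ is ordered coordinatewise, the \textit{join} $u\vee v$ is the bitwise OR, and $\wt(u)$ is the Hamming weight. For $u\le v$, let $[u,v]=\{x\mid u\le x\le v\}$. An \textit{immediate predecessor} of $v$ is obtained by changing one entry of $v$ from $1$ to $0$.

\subsection{The Model}
The algorithm is given $n$, $d$ and $s$, and has oracle access to a target $f$ from the class. A \textit{membership query} at $x$ is answered by $f(x)$. An \textit{equivalence query} is a Boolean circuit $h$. It is answered by ``yes'' if $h$ computes $f$, and otherwise by a point at which $h$ and $f$ differ. The algorithm \textit{learns} the class if, for every target and every correct oracle, it outputs a circuit for $f$ with probability at least $2/3$. For constant $d$, \textit{polynomial time} means time polynomial in $n$ and~$s$.

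In the PAC model, equivalence queries are replaced by random labeled examples from an arbitrary distribution. With probability at least $2/3$, the output circuit must have error at most $1/4$ under that distribution.

An algorithm for $n$ variables gives an algorithm for $n_0\le n$ variables that asks no more queries. We ignore the extra variables in membership queries, and set them to $0$ in hypotheses, counterexamples and examples. So it suffices to construct hard targets on \textit{at most} $n$ variables.

\subsection{Monotone Functions}
For $u\in\{0,1\}^n$, let $M_u$ be the monotone term that is $1$ exactly on the points $x\ge u$. In particular, $M_{0^n}=1$. We will repeatedly use
\begin{equation}\label{eqJoin}
M_u\wedge M_v=M_{u\vee v}.
\end{equation}
The \textit{minimal elements} of a monotone function $g$ are the minimal points of $g^{-1}(1)$, and the corresponding terms are its \textit{minterms}. Their number, $\size(g)$, is the least number of terms in a monotone DNF for $g$. We have $\size(g\vee g')\le\size(g)+\size(g')$ and, by~(\ref{eqJoin}), $\size(g\wedge g')\le\size(g)\size(g')$.

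\subsection{Local Generators}\label{secPRG}
In this section, we bring the generator to a convenient form and construct its $k$-dimensional version.

A sequence of random strings $W_\lambda$ of length $\poly(\lambda)$ is \textit{pseudorandom} if, for every constant $t$ and all sufficiently large $\lambda$, every circuit $D$ of size at most $\lambda^t$ has \textit{advantage}
$$\left|\Pr[D(W_\lambda)=1]-\Pr[D(U)=1]\right|\le\lambda^{-t},$$
where $U$ is a uniform string of the same length. A \textit{pseudorandom generator} is a sequence of maps, one for each seed length $\lambda$, whose output on a uniform seed is pseudorandom. We do not require the maps to be uniformly constructible, and we usually omit the subscript $\lambda$.

The following is the usual amplification of stretch by composition.

\begin{lemma}\label{Normal}
Assume LPRG. For every integer $r\ge1$ there is a constant $\ell$ and, for all sufficiently large $\lambda$, a predicate $P:\{0,1\}^\ell\to\{0,1\}$ and a set $E\subseteq[\lambda]^\ell$ of size $\lambda^r$, such that
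$$G(z)=\big(P(z_{v_1},\ldots,z_{v_\ell})\big)_{v\in E},\qquad z\in\{0,1\}^\lambda,$$
is a pseudorandom generator.
\end{lemma}
\begin{proof}
Let $\ell_0$ be the locality of the generator in the assumption. Choose an integer $t$ with $(1+\delta)^t\ge r+1$. Apply the generator $t$ times, each time using the entire previous output as the seed. All lengths are between $\lambda$ and $\poly(\lambda)$, so a hybrid argument over the $t$ applications shows that the result is pseudorandom. It has at least $\lambda^{r+1}$ bits, and each is a predicate applied to a tuple of $\ell=\ell_0^t$ seed bits.

There are $2^{2^\ell}$ predicates. So, for large $\lambda$, we can keep $\lambda^r$ output bits that use the same predicate $P$. These bits are still pseudorandom. If two of them used the same tuple, they would always be equal, and comparing them would give advantage $1/2$. Hence the tuples are distinct for large $\lambda$.\qed
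\end{proof}

Fix $r,\ell,P,E$ as in Lemma~\ref{Normal}, and a constant $k\ge1$. A \textit{table} is a matrix $a\in[\lambda]^{k\times\ell}$. It is \textit{valid} if all its rows are in $E$. The set of valid tables is $E^k$, and it has $\lambda^{rk}$ elements.

We now prove
\begin{lemma}\label{Tensor}
There is a predicate $Q:\{0,1\}^{[\ell]^k}\to\{0,1\}$ with the following property. For $z:[\lambda]^k\to\{0,1\}$ and $a\in E^k$, let
\begin{equation}\label{eqW}
W_a(z)=Q\Big(\big(z(a_{1,j_1},a_{2,j_2},\ldots,a_{k,j_k})\big)_{j\in[\ell]^k}\Big).
\end{equation}
Then, for uniform $z$, the string $W(z)=(W_a(z))_{a\in E^k}$ is pseudorandom.
\end{lemma}
\begin{proof}
For $0\le i\le k$, let $X_i=E^i\times[\lambda]^{k-i}$. For an array $u:X_{i-1}\to\{0,1\}$, define $\Phi_i(u):X_i\to\{0,1\}$ by
$$\Phi_i(u)(\xi,v,\zeta)=P\big(u(\xi,v_1,\zeta),\ldots,u(\xi,v_\ell,\zeta)\big),$$
where $\xi\in E^{i-1}$, $v\in E$ and $\zeta\in[\lambda]^{k-i}$. That is, $\Phi_i$ applies $G$ to every line of the array in direction $i$.

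Let $W(z)=\Phi_k\circ\cdots\circ\Phi_1(z)$. Its entry at $a$ is computed by a complete $\ell$-ary tree of depth $k$ of $P$-gates. The leaf reached by the choices $j_k,j_{k-1},\ldots,j_1$ holds $z(a_{1,j_1},\ldots,a_{k,j_k})$. The tree does not depend on $a$, and we let $Q$ be the function that it computes. This gives~(\ref{eqW}).

Let $U_i$ be a uniform array on $X_i$, and let $H_i=\Phi_k\circ\cdots\circ\Phi_{i+1}(U_i)$. Then $H_0$ is distributed as $W(z)$, and $H_k$ is uniform. The lines in direction $i$ are disjoint. Therefore $\Phi_i(U_{i-1})$ consists of at most $\lambda^{rk}$ outputs of $G$ on independent uniform seeds. Replacing these outputs by uniform strings, one at a time, turns $H_{i-1}$ into $H_i$.

Suppose a circuit distinguishes $H_0$ from $H_k$ with advantage $\eta$. Then it distinguishes the two sides of one replacement with advantage at least $\eta/(k\lambda^{rk})$. By averaging, we can fix all the other lines without decreasing this advantage. The remaining maps $\Phi_j$ have circuits of size $\poly(\lambda)$. We obtain a circuit, larger by $\poly(\lambda)$, that has advantage at least $\eta/(k\lambda^{rk})$ against $G$. Since $k$ and $r$ are constants, the result follows.\qed
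\end{proof}

\subsection{Learning a Pseudorandom String}
In this section, we show that an efficient algorithm pays a constant fraction of a query for every pseudorandom bit in the target.

Let $V\subseteq\{0,1\}^n$ and $\phi:\{0,1\}^n\to\{0,1\}$. For $w\in\{0,1\}^V$, define
$$\phi^w(x)=\begin{cases}\phi(x)\oplus w_x&\mbox{if }x\in V,\\ \phi(x)&\mbox{if }x\notin V.\end{cases}$$

\begin{lemma}\label{Query}
Let $V$ and $\phi$ depend on $\lambda$. Suppose that $n$, $N=|V|$ and the circuit size of $\phi$ are at most $\poly(\lambda)$, and that $N\ge\lambda$. Let $W\in\{0,1\}^V$ be pseudorandom. Fix an algorithm that runs in time $\poly(\lambda)$. Then, for all sufficiently large $\lambda$, it does not learn the class of all $\phi^w$, with $w$ in the support of $W$, using at most $N/4$ queries.

The same holds in the PAC model, where examples are counted as queries.
\end{lemma}
\begin{proof}
Suppose that it does. We describe a test that receives an arbitrary $w\in\{0,1\}^V$ and runs the algorithm. Membership queries are answered by $\phi^w$. When the algorithm presents a circuit $h$, either as an equivalence query or as its output, the test \textit{scans} $V$ in a fixed order and stops at the first $x$ with $h(x)\ne\phi^w(x)$. If there is no such $x$, the test accepts. Otherwise, it returns $x$ as a counterexample if $h$ is a query, and rejects if $h$ is the output. It also rejects if the algorithm exceeds its time bound or tries to ask more than $N/4$ queries. With $V$, $\phi$ and the input of the algorithm built in, the test is a randomized circuit of size $\poly(\lambda)$.

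Let $w$ be in the support of $W$. Until the test accepts, its answers are those of a correct oracle for $\phi^w$. A correct output passes the scan. Hence the test accepts with probability at least $2/3$.

Now let $w$ be uniform. Just before a bit $w_x$ is read for the first time, we assign it a \textit{guess}. The guess is $0$ if the bit is read in a membership query, and $h(x)\oplus\phi(x)$ if it is read in the scan of $h$. Conditioned on everything that happened before, each guess is wrong with probability $1/2$. A membership query makes at most one wrong guess. So does a scan, because it stops as soon as a guess is wrong. An accepting scan reads all of $w$ and makes no wrong guess. Therefore, the test accepts only if $N$ guesses are made and at most $N/4$ of them are wrong. By Hoeffding's inequality, this has probability at most $e^{-N/8}$.

In the PAC model, the test supplies uniform examples from $V$ labeled by $\phi^w$, and accepts if the output errs on at most $N/4$ points of $V$. For $w$ in the support of $W$, it again accepts with probability at least $2/3$. For uniform $w$, at least $3N/4$ bits are unread when the output is produced. The output errs on each of them independently with probability $1/2$. So the test accepts with probability at most $e^{-N/32}$.

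In both cases, we can fix the coins of the test and obtain a circuit of size $\poly(\lambda)$ with advantage at least $2/3-e^{-N/32}$ against $W$. This is impossible for large $\lambda$.\qed
\end{proof}

We note that the threshold on $\lambda$ depends only on $W$ and on the polynomial that bounds the size of the test.

\section{The Lower Bound}
In this section, we first encode the tables as points of the cube and construct the hard targets. Then we prove Theorem~\ref{T1}, Theorem~\ref{T2} and Corollary~\ref{C1}.

Throughout, $r,\ell,k,E,Q$ and $W(z)$ are as in Section~\ref{secPRG}, and $\lambda$ is a power of~$2$. We write the elements of $[\lambda]$ with $\log\lambda$ bits, so a table is also a string of $k\ell\log\lambda$ bits.

\subsection{Encoding the Tables}
A \textit{block} is a sequence $B$ of $k$ cells from $[k]\times[\ell]$, where repetitions are allowed. For a table $a$, let $a_B\in[\lambda]^k$ be the sequence of its entries in these cells. We have a variable $x_{B,p}$ for every block $B$ and every $p\in[\lambda]^k$. The number of variables is
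$$n_0=(k\ell\lambda)^k.$$
The \textit{encoding} of a table $a$ is the point $\enc(a)\in\{0,1\}^{n_0}$ given by
$$\enc(a)_{B,p}=0\iff p=a_B.$$
Thus $\enc(a)$ has exactly one zero in each block. Every cell belongs to some block, so distinct tables have distinct encodings.

The following lemma shows that the parts of a table can be chosen by separate monotone DNF.

\begin{lemma}\label{Select}
Partition the bit positions of a table into nonempty sets $I_1,\ldots,I_m$. Let $A_i\subseteq\{0,1\}^{I_i}$, and let $A$ be the set of tables $a$ with $a|_{I_i}\in A_i$ for all $i$. There are monotone functions $R_1,\ldots,R_m$ with $\size(R_i)\le|A_i|$ such that
$$R_1\wedge\cdots\wedge R_m=\bigvee_{a\in A}M_{\enc(a)}.$$
\end{lemma}
\begin{proof}
For $\rho\in\{0,1\}^{I_i}$, let $u_i(\rho)$ be the bitwise AND of $\enc(a')$ over all tables $a'$ with $a'|_{I_i}=\rho$. We claim that for every table $a$,
\begin{equation}\label{eqEnc}
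\enc(a)=u_1(a|_{I_1})\vee\cdots\vee u_m(a|_{I_m}).
\end{equation}
By definition, $u_i(a|_{I_i})\le\enc(a)$ for every $i$. For the other direction, suppose $\enc(a)_{B,p}=1$. Then $p$ differs from $a_B$ in some bit of some cell of $B$. This bit position belongs to some $I_i$. Every table $a'$ that agrees with $a$ on $I_i$ therefore has $a'_B\ne p$. Hence $u_i(a|_{I_i})_{B,p}=1$, and~(\ref{eqEnc}) follows.

Define $R_i=\bigvee_{\rho\in A_i}M_{u_i(\rho)}$. The choices of one $\rho$ from each $A_i$ correspond exactly to the tables in $A$. Expanding the conjunction and using~(\ref{eqJoin}) and~(\ref{eqEnc}) gives the result.\qed
\end{proof}

\subsection{The Hard Targets}
We use Lemma~\ref{Select} in two ways.
\begin{enumerate}
\item In the \textit{row partition}, $m=k$, the set $I_i$ is the $i$th row, and $A_i=E$. Here $A=E^k$ and $\size(R_i)\le\lambda^r$.
\item In a \textit{free partition}, $k=\ell$, the sets $I_i$ are arbitrary, and $A_i=\{0,1\}^{I_i}$. Here $A$ is the set of all tables and $\size(R_i)\le2^{|I_i|}$.
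\end{enumerate}
Let $V=\{\enc(a)\mid a\in E^k\}$. We identify $V$ with $E^k$, and regard $W(z)$ as an element of $\{0,1\}^V$. Let $\phi$ be the function that is $0$ on $V$ and equals $R_1\wedge\cdots\wedge R_m$ outside $V$. It does not depend on $z$. Since there are only $\lambda^{k\ell}$ tables, it has a circuit of size $\poly(\lambda)$.

Define the constant
$$c=2^{\ell^k}+(k\ell)^k+k.$$

\begin{lemma}\label{Hard}
Consider the row partition or a free partition. For every $z:[\lambda]^k\to\{0,1\}$ there is a monotone function $S_z$ with $\size(S_z)\le c$ such that
$$R_1\wedge\cdots\wedge R_m\wedge S_z=\phi^{W(z)}.$$
\end{lemma}
\begin{proof}
For a block $B$ and a set $X\subseteq[\lambda]^k$, define the monotone term
$$T_{B,X}=\bigwedge_{p\in[\lambda]^k\setminus X}x_{B,p}.$$
The only zero of $\enc(a)$ in block $B$ is at $a_B$. Therefore, for every table $a$,
\begin{equation}\label{eqT}
T_{B,X}(\enc(a))=1\iff a_B\in X.
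\end{equation}
For $j\in[\ell]^k$, let $B_j=((1,j_1),\ldots,(k,j_k))$. Define
$$D_1=\bigvee_{y\in Q^{-1}(1)}\ \bigwedge_{j\in[\ell]^k}T_{B_j,\,z^{-1}(y_j)},\qquad D_2=\bigvee_BT_{B,\emptyset}.$$
For the row partition, let $D_3=0$. For a free partition we have $k=\ell$, so the $i$th row is a block $B^{(i)}$, and we let
$$D_3=\bigvee_{i=1}^kT_{B^{(i)},\,[\lambda]^\ell\setminus E}.$$
The function $S_z=D_1\vee D_2\vee D_3$ is a monotone DNF with at most $c$ terms.

Let $R=R_1\wedge\cdots\wedge R_m$. Consider first $x=\enc(a)\in V$. Since $E^k\subseteq A$, Lemma~\ref{Select} gives $R(x)=1$. By~(\ref{eqT}), $D_2(x)=D_3(x)=0$, and the term of $D_1$ indexed by $y$ is satisfied if and only if $z(a_{B_j})=y_j$ for all $j$. By~(\ref{eqW}), $D_1(x)=W_a(z)$. Thus both sides of the identity equal $W_a(z)$.

Now consider $x\notin V$, where $\phi^{W(z)}(x)=R(x)$. It is enough to show that $R(x)=1$ implies $S_z(x)=1$. If $R(x)=1$, then $x\ge\enc(a)$ for some $a\in A$. If $x>\enc(a)$, then in some block $B$ the unique zero of $\enc(a)$ is $1$ in $x$. So $T_{B,\emptyset}(x)=1$ and $D_2(x)=1$. If $x=\enc(a)$, then $a$ is not valid, because $x\notin V$. This can happen only for a free partition, and then $D_3(x)=1$ by~(\ref{eqT}).\qed
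\end{proof}

The formula $D_1$ is the one of Daniely and Vardi~\cite{DV21}, applied to the generator of Lemma~\ref{Tensor}. The functions $R$, $D_2$ and $D_3$ hide its values outside~$V$.

\subsection{The Main Theorems}
We now give the proof for constant $d$.

\medskip\noindent
\textit{Proof of Theorem~\ref{T1}.}
Choose an integer $r>d/\epsilon$, let $k=d$, and use the row partition. For $z:[\lambda]^d\to\{0,1\}$, define
$$g_1=R_1,\quad\ldots,\quad g_{d-1}=R_{d-1},\quad g_d=R_d\wedge S_z.$$
The total size is at most $(d+c)\lambda^r$. Given $s$, let $\lambda$ be the largest power of $2$ with $(d+c)\lambda^r\le s$. Then $s=\Theta(\lambda^r)$, and so $n_0=O(s^{d/r})\le s^\epsilon$ for large $s$. By Lemma~\ref{Hard}, every function $\phi^{W(z)}=g_1\wedge\cdots\wedge g_d$ belongs to $\cA_d(n_0,s)$.

An algorithm that runs in time $\poly(s)$ runs in time $\poly(\lambda)$. By Lemmas~\ref{Tensor} and~\ref{Query}, in either model and for all sufficiently large $s$, it needs more than
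$$\frac{|V|}{4}=\frac{\lambda^{rd}}4\ge\frac14\left(\frac{s}{2^r(d+c)}\right)^d$$
queries. The constants $r$ and $c$ do not depend on the algorithm.\qed
\medskip

The constant $c$ grows quickly with $k$. So, when $d$ is not constant, we keep $k$ constant and spread the bits of one table over the functions $g_i$.

\medskip\noindent
\textit{Proof of Theorem~\ref{T2}.}
Apply Lemma~\ref{Normal} with $r+1$ in place of $r$. Let $k=\ell$ and $K=9\ell$. Given $n$, let $\lambda$ be the largest power of $2$ with $n_0=(\ell^2\lambda)^\ell\le n$. Then $n=\Theta(\lambda^\ell)$ and
$$|V|=\lambda^{(r+1)\ell}=\Omega(n^{r+1}).$$
A table has $\ell^2\log\lambda\le\ell\log n$ bits.

Let $t=\lfloor\log(s/d)\rfloor\ge1$. We have $\log(s/d+1)\le t+2\le3t$ and, since $d\ge2$, $\lfloor d/2\rfloor\ge d/3$. Therefore,
$$\left\lfloor\frac d2\right\rfloor t\ge\frac d9\log\left(\frac sd+1\right)\ge\frac K9\log n=\ell\log n.$$
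So there is a free partition into $m\le\lfloor d/2\rfloor$ sets, each of at most $t$ bits. Define $g_i=R_i$ for $i\le m$, $g_i=1$ for $m<i<d$, and $g_d=S_z$.

Each of the first $\lfloor d/2\rfloor$ functions has size at most $2^t\le s/d$, so together they have size at most $s/2$. Apart from $g_d$, there are at most $d/2\le s/4$ other functions, each of size $1$. The total size is therefore at most $3s/4+c$. Since $e^s\ge(s/d+1)^d\ge n^K$, we have $s\ge4c$ for large $n$. By Lemma~\ref{Hard}, every $\phi^{W(z)}$ belongs to $\cA_d(n_0,s)$.

An algorithm that runs in time $n^r=\poly(\lambda)$ asks at most $n^r\le|V|/4$ queries. By Lemmas~\ref{Tensor} and~\ref{Query}, it does not learn these functions when $n$ is large. The size of the test in Lemma~\ref{Query} is bounded by one polynomial for all $d$ and $s$ in the stated range. So the threshold on $n$ does not depend on $d$ and $s$.\qed

\medskip\noindent
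\textit{Proof of Corollary~\ref{C1}.}
If $(s/d+1)^d\le\poly(n)$, then the algorithm of~\cite{Bshouty25} runs in time $\poly(n)$ for every outer function. Conversely, suppose that $\cA_d(n,s)$ is learnable in time $n^r$. Increase $r$ so that $s+1\le n^r$ for large $n$, and take $K>r$ as in Theorem~\ref{T2}. If $(s/d+1)^d$ is not polynomially bounded, then it is at least $n^K$ for infinitely many $n$. For all large such $n$ we have $d\ge2$, because $s+1<n^K$. This contradicts Theorem~\ref{T2}.\qed

\section{Other Outer Functions}
In this section, we give a lower bound and an algorithm for an arbitrary fixed outer function $F$, and then prove Theorem~\ref{T3}.

\subsection{The Reduction}
By a \textit{clause} we mean a constant, or a disjunction of some of the variables $y_1,\ldots,y_k$. For the lower bound, it is enough that the AND function is the difference between two substitutions of clauses into $F$.

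\begin{lemma}\label{Reduce}
Assume LPRG, and let $k\ge1$. Suppose there are clauses $\sigma_i,\tau_i$ with $\sigma_i\Rightarrow\tau_i$ for all $i\in[d]$, such that
\begin{equation}\label{eqDiff}
F(\sigma_1,\ldots,\sigma_d)\oplus F(\tau_1,\ldots,\tau_d)=y_1\wedge\cdots\wedge y_k.
\end{equation}
Then, for every constant $\epsilon>0$, every polynomial-time algorithm that learns $\cC_F(\lfloor s^\epsilon\rfloor,s)$ asks $\Omega(s^k)$ queries. In particular, $\qe(F)\ge k$.
\end{lemma}
\begin{proof}
Choose an integer $r>k/\epsilon$ and use the row partition. Let $\hat\sigma_i$ and $\hat\tau_i$ be obtained from $\sigma_i$ and $\tau_i$ by substituting $R_j$ for each $y_j$. Define the monotone functions
$$g_i=\hat\sigma_i\vee(\hat\tau_i\wedge S_z).$$
Their total size is at most $dk(c+1)\lambda^r$. If $S_z(x)=0$, then $g_i(x)=\hat\sigma_i(x)$ for all $i$. If $S_z(x)=1$, then $g_i(x)=\hat\tau_i(x)$ for all $i$, because $\sigma_i\Rightarrow\tau_i$. By~(\ref{eqDiff}) and Lemma~\ref{Hard},
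$$F(g_1,\ldots,g_d)=F(\hat\sigma_1,\ldots,\hat\sigma_d)\oplus(R_1\wedge\cdots\wedge R_k\wedge S_z)=\psi^{W(z)},$$
where $\psi=\phi\oplus F(\hat\sigma_1,\ldots,\hat\sigma_d)$. The function $\psi$ does not depend on $z$ and has a circuit of size $\poly(\lambda)$.

Let $\lambda$ be the largest power of $2$ with $dk(c+1)\lambda^r\le s$. Then $n_0\le s^\epsilon$ for large $s$, and Lemmas~\ref{Tensor} and~\ref{Query} give the bound $\lambda^{rk}/4=\Omega(s^k)$. Finally, an algorithm that asks $O(n^ts^{k-\eta})$ queries, with $t,\eta>0$, contradicts this bound for $\epsilon<\eta/t$.\qed
\end{proof}

\subsection{The Algorithm}
For $y\le y'$ in $\{0,1\}^d$, define
$$\cert(y,y')=\min\{\wt(v)-\wt(y)\mid v\in[y,y'],\ F\mbox{ is constant on }[v,y']\}.$$
Let $\beta(F)$ be the maximum of $\sum_{j=1}^m\cert(y^{(j-1)},y^{(j)})$ over all chains $y^{(0)}<\cdots<y^{(m)}$ in $\{0,1\}^d$. Clearly, $\beta(F)\le d$.

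Algorithm~\ref{Alg} builds its hypothesis in monotone layers and moves each counterexample down the cube, as do the algorithms in~\cite{Bshouty25,TSM00}. Our contribution here is the analysis in terms of $F$. The algorithm keeps sets $L_0,L_1,\ldots$ of points. Let $\lev(x)$ be the largest $i$ such that $x\ge u$ for some $u\in L_i$. The current hypothesis is always
$$h(x)=f(0^n)\oplus(\lev(x)\bmod2).$$

\begin{algorithm}
\caption{\textbf{Learn Layers}}\label{Alg}
\begin{algorithmic}[1]
\STATE Ask for $f(0^n)$. Set $L_0\gets\{0^n\}$ and $L_i\gets\emptyset$ for $i\ge1$
\WHILE{$\mathrm{EQ}(h)$ returns a counterexample $x$}
\STATE Let $i\gets\lev(x)$, and choose $u\in L_i$ with $u\le x$
\WHILE{$x$ has an immediate predecessor $x'\ge u$ with $f(x')\ne f(u)$}
\STATE $x\gets x'$
\ENDWHILE
\STATE Add $x$ to $L_{i+1}$, with \textit{parent} $u$
\ENDWHILE
\STATE Output $h$
\end{algorithmic}
\end{algorithm}

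\begin{lemma}\label{Upper}
\textbf{Learn Layers} learns $\cC_F(n,s)$ with at most $q=d(s+1)^{\beta(F)}+1$ equivalence queries and $O(n^2q)$ membership queries, in time $\poly(n,q)$.
\end{lemma}
\begin{proof}
Let $f=F(g_1,\ldots,g_d)$ and $g(x)=(g_1(x),\ldots,g_d(x))$. We first show by induction that $f(u)=f(0^n)\oplus(i\bmod2)$ for all $u\in L_i$. This is true at the start. In an iteration, the counterexample satisfies $f(x)\ne h(x)=f(u)$, and the inner loop preserves $f(x)\ne f(u)$. So the point added to $L_{i+1}$ has the required value. It is new in $L_{i+1}$, because no point of $L_{i+1}$ was below the counterexample.

Let $x$ be a point added with parent $u$. We claim that $x$ is the join of $u$ and at most $\cert(g(u),g(x))$ minimal elements of the functions $g_j$. Take $v\in[g(u),g(x)]$ that attains the minimum in the definition of $\cert$. For each $j$ with $v_j=1$ and $g_j(u)=0$, choose a minimal element of $g_j$ below $x$. Let $x^*$ be the join of $u$ and these elements. Then $u\le x^*\le x$. Every $x'\in[x^*,x]$ has $g(x')\in[v,g(x)]$, and so $f(x')=f(x)\ne f(u)$. If $x^*<x$, then the inner loop would not have stopped at $x$. Hence $x=x^*$, which proves the claim.

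Following the parents from $x\in L_i$ gives a chain $0^n=u_0<u_1<\cdots<u_i=x$ on which $f$ alternates. Thus $g(u_0)<\cdots<g(u_i)$, and $i\le d$. By the claim, $x$ is a join of at most $\beta(F)$ minimal elements. There are at most $(s+1)^{\beta(F)}$ such joins. Therefore, at most $d(s+1)^{\beta(F)}$ points are added in total. Each inner loop takes at most $n$ steps, with at most $n$ membership queries per step.\qed
\end{proof}

\subsection{The Query Exponent}
By Lemma~\ref{Upper}, $\qe(F)\le\beta(F)$. For the lower bounds, we use the following special case of Lemma~\ref{Reduce}.
\begin{quote}
$(*)$ If $F(\tau_1,\ldots,\tau_d)$ is $y_1\wedge\cdots\wedge y_k$ or its negation, for some clauses $\tau_i$, then $\qe(F)\ge k$.
\end{quote}
Indeed, the constants $\sigma_i=\tau_i(0^k)$ satisfy $\sigma_i\Rightarrow\tau_i$ and~(\ref{eqDiff}).

\medskip\noindent
\textit{Proof of Theorem~\ref{T3}.}
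We start with item~\ref{T3a}. Constants and single variables are clauses, so $(*)$ gives $\qe(F)\ge\mu(F)$.

For the upper bound, fix a chain $y^{(0)}<\cdots<y^{(m)}$. For each $j$, start at $v=y^{(j-1)}$. While $F$ is not constant on $[v,y^{(j)}]$, replace $v$ by a minimal point $v'$ of this interval with $F(v')\ne F(v)$. On $[v,v']$, the function $F$ is an AND or its negation. So each step increases the weight by at most $\mu(F)$, and $\cert(y^{(j-1)},y^{(j)})$ is at most $\mu(F)$ times the number of steps. The points visited, over all $j$, lie on one chain, and $F$ changes its value in every step. So there are at most $\alt(F)$ steps in total, and $\beta(F)\le\alt(F)\mu(F)$.

If $F$ is monotone, then $\alt(F)=1$, and so $\qe(F)=\mu(F)$. Setting the variables outside a minterm to $0$ leaves the AND of its variables. Conversely, if a restriction of $F$ is the AND of $k$ variables, then some minterm of $F$ contains all of them. Hence $\mu(F)$ is the largest number of variables in a minterm.

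We now prove item~\ref{T3b}. Since $F$ is constant on the points of weight at least~$t$,
$$\cert(y,y')\le\min(\wt(y'),t)-\min(\wt(y),t).$$
Summing along a chain gives $\beta(F)\le t$.

For the lower bound, set the last $d-t$ inputs to $0$. For $0\le j\le t$, let $\theta(j)$ be the value of $F$ when exactly $j$ of the first $t$ inputs are $0$. Then $\theta(0)\ne\theta(1)$. Suppose first that $\theta$ is constant on some $k$ consecutive numbers in $[t]$. Extending this run to the left, we find $j\ge1$ with
$$\theta(j-1)\ne\theta(j)=\cdots=\theta(j+k-1).$$
Among the first $t$ inputs, set $j-1$ to $0$, leave $k$ free, and set the rest to $1$. This shows that $\mu(F)\ge k$, and item~\ref{T3a} applies.

Otherwise, $\theta$ takes both values on every $k$ consecutive numbers in $[t]$. Go over the nonempty sets $J\subseteq[k]$ in order of increasing size, and choose $m_J\in[k]$ such that
$$\theta\Big(\sum_{\emptyset\ne J'\subseteq J}m_{J'}\Big)\ne\theta(0).$$
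This is possible because the $k$ choices of $m_J$ give $k$ consecutive positive arguments, all at most $k2^k\le t$. For each $J$, substitute the clause $\bigvee_{i\in J}y_i$ into $m_J$ of the first $t$ inputs, and set the remaining ones to $1$. If $J=\{i\mid y_i=0\}$, then exactly $\sum_{\emptyset\ne J'\subseteq J}m_{J'}$ of these inputs are $0$. So the resulting function equals $\theta(0)$ if and only if $y=1^k$. By $(*)$, $\qe(F)\ge k$.

Finally, we prove item~\ref{T3c}. Let $k=\lfloor\log d\rfloor+1$, so that $2^{k-1}\le d$. To each $J\subseteq[k-1]$ assign one input of $F$, with $\sigma_J=\bigvee_{i\in J}y_i$ and $\tau_J=\sigma_J\vee y_k$. The empty disjunction is $0$. For all other inputs, both clauses are $0$. The left side of~(\ref{eqDiff}) is
$$\bigoplus_{J\subseteq[k]}\ \bigvee_{i\in J}y_i=\left(2^k-2^{k-\wt(y)}\right)\bmod2,$$
which is $1$ if and only if $y=1^k$. The result follows from Lemma~\ref{Reduce}.\qed

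\begin{thebibliography}{99}

\bibitem{Angluin87}
Angluin, D.: Learning regular sets from queries and counterexamples. Inf. Comput. \textbf{75}(2), 87--106 (1987)

\bibitem{Angluin88}
Angluin, D.: Queries and concept learning. Mach. Learn. \textbf{2}(4), 319--342 (1988)

\bibitem{AK95}
Angluin, D., Kharitonov, M.: When won't membership queries help? J. Comput. Syst. Sci. \textbf{50}(2), 336--355 (1995)

\bibitem{AL18}
Applebaum, B., Lovett, S.: Algebraic attacks against random local functions and their countermeasures. SIAM J. Comput. \textbf{47}(1), 52--79 (2018)

\bibitem{AR16}
Applebaum, B., Raykov, P.: Fast pseudorandom functions based on expander graphs. In: TCC 2016-B (2016)

\bibitem{BCOST15}
Blais, E., Canonne, C.L., Oliveira, I.C., Servedio, R.A., Tan, L.: Learning circuits with few negations. In: APPROX/RANDOM 2015, pp. 512--527 (2015)

\bibitem{BKST25}
Blanc, G., Koch, C., Strassle, C., Tan, L.: Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222 (2025)

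\bibitem{Bshouty23}
Bshouty, N.H.: Superpolynomial lower bounds for learning monotone classes. ECCC TR23-006 (2023)

\bibitem{Bshouty25}
Bshouty, N.H.: On exact learning of $d$-monotone functions. arXiv:2502.01265 (2025)

\bibitem{CRGS26}
Cavalar, B., de Rezende, S.F., Gray, M., Santhanam, R.: ETH-hardness of learning monotone circuits and approximating their size. In: CCC 2026. arXiv:2607.12331 (2026)

\bibitem{CLLM22}
Chen, S., Li, J., Li, Y., Meka, R.: Minimax optimality (probably) doesn't imply distribution learning for GANs. arXiv:2201.07206 (2022)

\bibitem{DLMSWW09}
Dachman-Soled, D., Lee, H.K., Malkin, T., Servedio, R.A., Wan, A., Wee, H.: Optimal cryptographic hardness of learning monotone functions. Theory Comput. \textbf{5}, 257--282 (2009)

\bibitem{DLS13}
Daniely, A., Linial, N., Shalev-Shwartz, S.: More data speeds up training time in learning halfspaces over sparse vectors. In: NIPS 2013 (2013)

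\bibitem{DV21}
Daniely, A., Vardi, G.: From local pseudorandom generators to hardness of learning. In: COLT 2021, pp. 1358--1394 (2021)

\bibitem{DGR00}
Decatur, S.E., Goldreich, O., Ron, D.: Computational sample complexity. SIAM J. Comput. \textbf{29}(3), 854--879 (2000)

\bibitem{Goldreich00}
Goldreich, O.: Candidate one-way functions based on expander graphs. ECCC TR00-090 (2000)

\bibitem{GGM86}
Goldreich, O., Goldwasser, S., Micali, S.: How to construct random functions. J. ACM \textbf{33}(4), 792--807 (1986)

\bibitem{GLR01}
Guijarro, D., Lav{\'\i}n, V., Raghavan, V.: Monotone term decision lists. Theor. Comput. Sci. \textbf{259}(1--2), 549--575 (2001)

\bibitem{IKOS08}
Ishai, Y., Kushilevitz, E., Ostrovsky, R., Sahai, A.: Cryptography with constant computational overhead. In: STOC 2008, pp. 433--442 (2008)

\bibitem{JLS21}
Jain, A., Lin, H., Sahai, A.: Indistinguishability obfuscation from well-founded assumptions. In: STOC 2021. arXiv:2008.09317 (2021)

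\bibitem{Littlestone88}
Littlestone, N.: Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Mach. Learn. \textbf{2}(4), 285--318 (1988)

\bibitem{Markov58}
Markov, A.A.: On the inversion complexity of a system of functions. J. ACM \textbf{5}(4), 331--334 (1958)

\bibitem{NR99}
Naor, M., Reingold, O.: Synthesizers and their application to the parallel construction of pseudo-random functions. J. Comput. Syst. Sci. \textbf{58}(2), 336--375 (1999)

\bibitem{TSM00}
Takimoto, E., Sakai, Y., Maruoka, A.: The learnability of exclusive-or expansions based on monotone DNF formulas. Theor. Comput. Sci. \textbf{241}(1--2), 37--50 (2000)

\end{thebibliography}

\newpage
\appendix
\section{Intersections of Automata}
The intersection of $d$ deterministic finite automata, each with at most $s$ states, is accepted by a product automaton with at most $s^d$ states. Angluin's algorithm~\cite{Angluin87} therefore learns it in time polynomial in $s^d$ and the length of the counterexamples. In this appendix, we use Lemmas~\ref{Tensor} and~\ref{Query} to show that the number of queries cannot be much smaller than the number of states of the product. We consider strings of one known length $n$, so the model is the same as before.

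\begin{theorem}
Assume LPRG, and let $d\ge1$ and $\epsilon>0$ be constants. Every polynomial-time algorithm that learns intersections of $d$ deterministic automata over $\{0,1\}$, each with at most $s$ states, asks at least $s^{d-\epsilon}$ queries for all sufficiently large $s$. This holds even for strings of length $n=O(\log s)$.
\end{theorem}
\begin{proof}
Let $k=d$, and choose an integer $r$ with $dr/(r+d+1)>d-\epsilon$. Let $\lambda$ be the largest power of $2$ with $\lambda^{r+d+1}\le s$. We read a string of length $n=\ell^dd\log\lambda$ as a list $(p^j)_{j\in[\ell]^d}$ of elements of $[\lambda]^d$. Encode a valid table $a$ by the list with $p^j=(a_{1,j_1},\ldots,a_{d,j_d})$. Let $V$ be the set of these $\lambda^{rd}$ distinct strings.

The $i$th automaton accepts if the length is $n$ and there is $v\in E$ such that $p^j_i=v_{j_i}$ for all $j$. It skips the other coordinates, and follows a prefix tree with $\lambda^r$ leaves. So it has at most $(n+1)\lambda^r+1$ states. The intersection of these $d$ automata is exactly $V$.

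For a seed $z$, consider one more automaton. It stores the part of the current $p^j$ that has been read, together with the bits $z(p^{j'})$ of all earlier elements of the list. At the end, it applies $Q$ to the $\ell^d$ stored bits. It has $O(\lambda^d)$ states, and by~(\ref{eqW}) it accepts the encoding of $a$ if and only if $W_a(z)=1$. Replace the $d$th automaton by its product with this one. Every automaton now has $O(\lambda^{r+d}\log\lambda)$ states, which is at most $s$ for large $s$.

The intersection is $\phi^{W(z)}$, where $\phi=0$. By Lemmas~\ref{Tensor} and~\ref{Query}, the algorithm needs more than $\lambda^{rd}/4=\Omega(s^{dr/(r+d+1)})$ queries. This exceeds $s^{d-\epsilon}$ for large~$s$.\qed
\end{proof}

\end{document}
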